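# Minimax Rates for the Invariant Measure of a Smooth $\mathcal C$-mixing Map in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators built from an orbit of a $\mathcal C$-mixing dynamical system are usually called optimal when they attain the rates of independent sampling. We show that smooth maps admit faster rates, and we determine them up to logarithmic factors. Let $T$ be an unknown $C^r$ map of the $D$-dimensional torus, with $r>1$ and $D\ge2$, which preserves a positive $C^{r-1}$ density. We observe $N$ points of a stationary orbit without noise. We assume geometric $\mathcal C$-mixing, or a weaker covariance condition which also admits invertible hyperbolic maps. First, we find the minimax rate for the invariant measure in every Hölder dual metric, including the Wasserstein-1 distance. Second, we show that the space average of any bounded observable can be estimated at the rate $N^{-\tau}$, where
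$$\tau=\max\Big\{\frac12,\ \frac{r-1}{D}+\frac{r-1}{2r}\Big\},$$
and that this exponent cannot be improved for the observable $\cos 2\pi x_1$. Hence time averages have the optimal worst-case exponent exactly when $D\ge 2r(r-1)$. All lower bounds already hold for expanding maps close to $x\mapsto3x$.

## 1 Introduction

### 1.1 Literature Review

Orbits of deterministic maps are not strongly mixing in general, and $\mathcal C$-mixing was introduced to cover them (Maume-Deschamps, 2006; see also Dedecker and Prieur, 2005). Bernstein-type inequalities under this condition are due to Hang and Steinwart (2017), Blanchard and Zadorozhnyi (2019) and Yuan (preprint). Their purpose is to transfer statistical guarantees from independent data to dynamical systems. Kernel estimators of the invariant density were studied by Bosq and Guégan (1995), Prieur (2001) and Hang, Steinwart, Feng, and Suykens (2018). Yuan asks when kernel methods attain optimal rates, takes the rate of Stone (1982) as the target, and proposes coupling lemmas as a way forward.

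In this line of work, optimality refers to independent sampling. For an average, the benchmark is $N^{-1/2}$. For a distribution with an $\alpha$-Hölder density, tested against $s$-Hölder functions, it is $N^{-\tau_{\rm iid}(s)}$ up to logarithms, where
$$\tau_{\rm iid}(s)=\min\Big\{\frac12,\ \frac{\alpha+s}{2\alpha+D}\Big\}.$$
See Uppal, Singh, and Póczos (2019), Liang (2021) and, for the Wasserstein distance, Niles-Weed and Berthet (2022). These rates cannot be beaten over all $\mathcal C$-mixing processes, because independent sequences are among them. An orbit, however, also reveals $N-1$ exact values of the map.

Two other lines of research are related. Noiseless values of a smooth function allow fast interpolation (Kohler and Krzyżak, 2013). Using the interpolant as a control variate gains a further factor $N^{-1/2}$ in integration (Bakhvalov, 1959; Oates, Girolami, and Chopin, 2017; Blanchet, Chen, Lu, and Ying, 2023). Separately, learned models are used to predict long-run statistics of chaotic systems (Huhn and Magri, 2020; Park, Yang, and Chandramoorthy, 2024). We are not aware of earlier minimax rates for the two problems solved here.

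### 1.2 Challenges and Contributions

The orbit determines $T$ to accuracy about $N^{-r/D}$. If space averages were smooth linear functionals of $T$, Bakhvalov's argument would give the rate $N^{-r/D-1/2}$. They are not, because chaotic dynamics carries fine structure to coarse scales. A perturbation of $T$ with frequency $M$ and amplitude $M^{-r}$ can move an average by $M^{-(r-1)}$. It stays hidden under the interpolation error as long as $M^{-r}\le N^{-r/D-1/2}$. This balance suggests the exponent $(r-1)/D+(r-1)/(2r)$. Proving it requires two new constructions.

For the upper bound, the natural control variate solves the Poisson equation of the fitted map, and it is extremely rough. We cut it off at a frequency far above the resolution of the data, with a different cutoff for each scale of the target. The argument uses an exact identity and needs neither expansion nor hyperbolicity. A coupling lemma of the type of Berbee (1979), valid after a negligible jitter, supplies independence.

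For the lower bound, the observations are exact and the sampling locations depend on the unknown map. We hide a resonant perturbation under a Gaussian random field. A symmetry prevents this field from affecting the target. We then show that close returns of the orbit leak little information when $D\ge2$.

The formula for the effect of a perturbation is in the spirit of linear response (Ruelle, 1997). The testing argument is a variant of the method of fuzzy hypotheses (Tsybakov, 2009).

Section 2 defines the model and Section 3 states the minimax rates. Section 4 constructs the estimator, and Section 5 the least favourable maps. Proofs are given in the Supplementary.

## 2 $\mathcal C$-mixing Smooth Maps

Let $\mathbb T=\mathbb R^D/\mathbb Z^D$ with $D\ge2$. Write $t>0$ as $k+t'$, with $k$ an integer and $t'\in(0,1]$. Let $[f]_t$ be the largest $t'$-Hölder constant of a derivative of $f$ of order $k$. The norm $\|f\|_{C^t}$ is $[f]_t$ plus the supremum norms of the derivatives of order at most $k$. Thus $\|f\|_{C^1}$ is the $\mathcal C$-norm associated with the Lipschitz semi-norm. On $\mathbb T^m$ we use the sum of the coordinate distances. The norms $\|\cdot\|_p$ refer to Lebesgue measure. For finite signed measures, put
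$$d_s(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|:\|f\|_{C^s}\le1\},\qquad s>0 .$$
On probability measures, $d_1$ is equivalent to the Wasserstein-1 distance.

Throughout, $r>1$ and
$$\alpha=r-1,\qquad \beta=\min\{\alpha,1\},\qquad \ell=\log N,\qquad h=N^{-1/D}.$$
We observe $X_1,\dots,X_N$, where $X_1\sim\mu$ and $X_{i+1}=T(X_i)$. Estimators may be randomized.

**Definition 1** Given $\gamma\in(0,1]$ and $L\ge1$, let $\mathcal T$ be the set of pairs $(T,\mu)$ with the following properties.

**A1** $T:\mathbb T\to\mathbb T$ is continuously differentiable and $\|\nabla T\|_{C^\alpha}\le L$.

**A2** $\mu$ is a $T$-invariant probability measure with a density $\rho\ge1/L$ such that $\|\rho\|_{C^\alpha}\le L$.

**A3** For all $1\le k_1<\dots<k_m$ and all Lipschitz $f$ and $G$,
$$|\mathrm{Cov}(f(X_1),G(X_{1+k_1},\dots,X_{1+k_m}))|\le Lm^L e^{-k_1^\gamma/L}\|f\|_{C^1}\|G\|_{C^1}.$$

Condition A3 is a weak dependence condition of the kind introduced by Doukhan and Louhichi (1999).

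**Example 1** The orbit is time-reversed $\mathcal C$-mixing for the Lipschitz semi-norm if
$$|\mathrm{Cov}(f(X_1),Y)|\le \mathcal C(k)\|f\|_{C^1}E|Y| \tag{1}$$
for every integrable function $Y$ of $(X_j)_{j\ge1+k}$. Geometric $\mathcal C$-mixing, that is $\mathcal C(k)\le Le^{-k^\gamma/L}$, implies A3.

**Example 2** Invertible maps never satisfy (1) with $\mathcal C(k)\to0$. However, a $C^2$ Anosov diffeomorphism satisfying A1 and A2 also satisfies A3 for large $L$. Indeed, its symbolic coding is exponentially $\psi$-mixing (Bowen, 1975), and the symbols within distance $k_1/3$ of time $i$ determine $X_i$ up to an error exponentially small in $k_1$.

The lower bounds use only the maps in the next proposition. Facts of this kind are standard for expanding maps (Baladi, 2000). We include a short proof in order to have uniform constants. Let $\mathcal L_T$ be the transfer operator of $T$, defined by $\int g\,\mathcal L_Tf=\int (g\circ T)f$.

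**Proposition 1** There are $\vartheta_0>0$, $\lambda<1$ and $C$, depending only on $D$ and $r$, with the following property. Let $T(x)=3x+\varphi(x)$, where $\varphi$ is periodic and $\|\varphi\|_{C^r}\le\vartheta_0$. Then $T$ has exactly one invariant probability density $\rho$ in $C^\beta$, and
$$\|\rho-1\|_{C^\alpha}\le C\|\varphi\|_{C^r}\le\tfrac12 .$$
Moreover, $\|\mathcal L_T^kf\|_{C^\beta}\le C\lambda^k\|f\|_{C^\beta}$ whenever $\int f=0$, and (1) holds with $\mathcal C(k)=C\lambda^k$.

Fix any $\vartheta\in(0,\vartheta_0]$, and let $\mathcal E$ consist of these systems with $\|\varphi\|_{C^r}\le\vartheta$. From now on, $L$ is large enough that $\mathcal E\subset\mathcal T$.

## 3 Minimax Rates

### 3.1 The Invariant Measure

Define
$$\tau(s)=\min_{0\le t\le1}\left[\frac{st}{D}+\max\Big\{\frac{1-t}{2},\ \frac{\alpha}{D}+\frac{\alpha(1-t)}{2r}\Big\}\right]. \tag{2}$$

**Theorem 1** Let $D\ge2$ and $r>1$. There is an estimator $\hat\mu_N$, depending only on $D,r,\gamma,L$ and $N$, such that for every $s>0$ and all large $N$,
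$$\sup_{\mathcal T}E\,d_s(\hat\mu_N,\mu)\le N^{-\tau(s)}(\log N)^{C}.$$
Conversely, for all large $N$, every estimator $\tilde\mu_N$ satisfies
$$\sup_{\mathcal E}E\,d_s(\tilde\mu_N,\mu)\ge N^{-\tau(s)}(\log N)^{-C}.$$
The constant $C$ does not depend on $N$.

The function minimized in (2) is convex and piecewise linear. Comparing its slopes gives the following values.

| Range | $\tau(s)$ |
|---|---|
| $s\le \frac{D\alpha}{2r}$ | $\frac{\alpha+s}{D}$ |
| $s\ge \frac{D\alpha}{2r}$ and $D\le2r\alpha$ | $\frac\alpha D+\frac{\alpha}{2r}$ |
| $\frac{D\alpha}{2r}\le s\le \frac D2$ and $D>2r\alpha$ | $\frac12-\big(\frac12-\frac sD\big)\big(1-\frac{2r\alpha}{D}\big)$ |
| $s\ge \frac D2$ and $D>2r\alpha$ | $\frac12$ |

Thus $\tau(s)>\tau_{\rm iid}(s)$ for every $s<D/2$. For $s\ge D/2$, the inequality is strict exactly when $D<2r\alpha$.

For example, take $r=2$ and the Wasserstein-1 distance. The exponent is $3/4$ for $D=2$, $7/12$ for $D=3$, and $2/D$ for $D\ge4$. Independent sampling from a Lipschitz density gives only $2/(D+2)$.

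### 3.2 Space Averages

**Theorem 2** Let $D\ge2$, $r>1$ and
$$\tau_*=\max\Big\{\frac12,\ \frac{r-1}{D}+\frac{r-1}{2r}\Big\}.$$
For every Borel function $g$ with $|g|\le1$ there is an estimator $\hat m_N$ such that, for all large $N$,
$$\sup_{\mathcal T}E|\hat m_N-\mu(g)|\le N^{-\tau_*}(\log N)^C .$$
For $g(x)=\cos2\pi x_1$ and all large $N$, every estimator $\tilde m_N$ satisfies
$$\sup_{\mathcal E}E|\tilde m_N-\mu(g)|\ge N^{-\tau_*}(\log N)^{-C}.$$
The constant $C$ depends neither on $N$ nor on $g$.

For $g=\cos 2\pi x_1$, the time average $N^{-1}\sum_i g(X_i)$ has risk $O(N^{-1/2})$ on $\mathcal T$, by A3. Its risk is of exactly this order for $T(x)=3x$, where it is a lacunary cosine sum. Since $\tau_*=1/2$ if and only if $D\ge2r(r-1)$, we obtain the following.

**Corollary 1** For $D\ge2$ and $g=\cos2\pi x_1$, the time average is minimax optimal on $\mathcal T$ up to logarithmic factors if and only if $D\ge2r(r-1)$.

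## 4 The Estimator

Both bounds come from one balance equation. For $1\le K\le1/h$, let $M_K$ be the unique solution $M$ of
$$M^{-\alpha}=\min\{1,Mh^r\}\,(K^D/N)^{1/2}, \tag{3}$$
and put $\varepsilon_K=M_K^{-\alpha}$. Then $M_K\ge 1/h$ and
$$\varepsilon_K=\min\big\{(K^D/N)^{1/2},\ h^\alpha(K^D/N)^{\alpha/(2r)}\big\}.$$
Substituting $K=N^{t/D}$ gives
$$\max_{1\le K\le1/h}K^{-s}\varepsilon_K=N^{-\tau(s)},\qquad \varepsilon_1=N^{-\tau_*}. \tag{4}$$

Set $p=2+r+1/\alpha$, so that $M_K\le N^{p-1}$ and $\varepsilon_K\ge N^{-p}$. With a large constant $C_1$, put
$$\delta=N^{-4p/\beta},\qquad q=\lceil(C_1\ell)^{1/\gamma}\rceil,\qquad n=\lfloor (N-1)/(2q)\rfloor .$$
Let $W_j,W_j'$ be independent auxiliary vectors with a common Lipschitz density supported in the unit ball. Define
$$Z_j=X_{jq}+\delta W_j,\qquad Y_j=X_{jq+1}+\delta W_j',\qquad 1\le j\le2n .$$

**Proposition 2** For $C_1$ and $N$ large, uniformly on $\mathcal T$, the law of $(Z_j,Y_j)_{j\le2n}$ is within total variation distance $N^{-3p}$ of the law of
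$$(U_j+\delta W_j,\ T(U_j)+\delta W_j')_{j\le2n},$$
where the $U_j$ are independent with law $\mu$ and independent of the auxiliary vectors.

Fix a sequence in $\mathcal T$ whose maps are uniformly dense among the maps of $\mathcal T$. Let $(\hat T,\hat\rho\,dx)$ be its first member with $\mathrm{dist}(\hat T(Z_j),Y_j)\le C_2\delta$ for all $j\le n$. Here $C_2$ is $2$ plus a common Lipschitz constant of the maps in $\mathcal T$, so such a member exists.

Let $\chi$ be a smooth even function which equals $1$ on $\{|\xi|\le1\}$ and $0$ on $\{|\xi|\ge2\}$. Let $\Pi_M$ be the Fourier multiplier with symbol $\chi(\xi/M)$. For an observable $g$, define
$$u=\sum_{k=0}^{q-1}g\circ\hat T^k,\qquad 
\hat m_M(g)=\int g\hat\rho+\frac1n\sum_{j=n+1}^{2n}\Big[\Pi_Mu(Y_j)-\Pi_Mu(\hat T(Z_j))\Big]. \tag{5}$$

**Proposition 3** If $\|g\|_{C^1}\le N^p$ and $1\le M\le N^p$, then for large $N$,
$$\sup_{\mathcal T}E|\hat m_M(g)-\mu(g)|\le \ell^C\Big(M^{-\alpha}\|g\|_1+\min\{1,Mh^r\}N^{-1/2}\|g\|_2\Big)+CN^{-p}.$$

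For dyadic $K\le1/h$, let $k_K$ be the convolution kernel of $\Pi_K-\Pi_{K/2}$ if $K\ge2$, and of $\Pi_1$ if $K=1$. The estimator $\hat\mu_N$ of Theorem 1 is the signed measure with density
$$\sum_K\hat f_K,\qquad \hat f_K(x)=\hat m_{M_K}\big(k_K(x-\cdot)\big). \tag{6}$$
For a given $s$, replacing it by a nearly closest probability measure in $d_s$ changes the bound only by a constant factor.

## 5 The Least Favourable Maps

Fix an integer $K\in[1,1/h]$. Put $M=M_K$, $B=2r+6$ and
$$b=h\ell^{-2},\qquad A=\ell^{-B}\min\{h^r,1/M\},\qquad a=\ell^{-B-2}M^{-\alpha}.$$
Let $m\ge1$ be the least integer with $3^mK\ge M$. Then $3^mK\le3M$.

**The signal.** Let
$$\Lambda=\{\xi\in\mathbb Z^D:\ \xi_1=6j+1\text{ with }K-1\le j\le2K-2,\ \ 0\le\xi_2,\dots,\xi_D<K\}.$$
Then $|\Lambda|=K^D$. Each $\xi_1$ is odd, is not divisible by $3$, and is at least $K$. For $\theta\in\{\pm1\}^\Lambda$, put
$$G_\theta(x)=K^{-D/2}\sum_{\xi\in\Lambda}\theta_\xi\cos(2\pi\xi\cdot x),\qquad 
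\psi_\theta(x)=aK^{-D/2}\sum_{\xi\in\Lambda}\theta_\xi\frac{\sin(2\pi3^m\xi\cdot x)}{2\pi3^m\xi_1}.$$
Thus $\partial_1\psi_\theta(x)=aG_\theta(3^mx)$.

**The mask.** Let $\mathbb T'=\mathbb R^D/(\frac12\mathbb Z\times\mathbb Z^{D-1})$. We regard functions on $\mathbb T'$ as functions on $\mathbb T$. With $\nu=\lceil r\rceil+D+2$, let $H$ be the Sobolev space on $\mathbb T'$ with norm
$$\|f\|_H^2=A^{-2}b^{-D}\sum_{|\kappa|\le\nu}b^{2|\kappa|}\int_{\mathbb T'}|\partial^\kappa f|^2 .$$
Let $\eta$ be the centered Gaussian field whose reproducing kernel Hilbert space is $H$. The maps we use are
$$T_{\theta,\eta}(x)=3x+\big(\eta(x)+\psi_\theta(x)\big)e_1 .$$

Lemma 1 in the Supplementary provides a well separated set $\Theta$ of sign vectors and a set of *regular* $\eta$, of probability $1-o(1)$, for which these maps belong to $\mathcal E$. Write $\mu_{\theta,\eta}$ for their invariant measures. All terms $o(\cdot)$ below are uniform in $K$, in $\theta\in\Theta$ and in regular $\eta$.

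**Proposition 4** Let $\theta\in\Theta$, let $\eta$ be regular, and let $g$ lie in the span of $\{\cos(2\pi\xi\cdot x):\xi\in\Lambda\}$. Then
$$\mu_{\theta,\eta}(g)=-\frac a3\int gG_\theta+o(a)\|g\|_1 .$$

Let $P_\theta$ be the law of the orbit of $T_{\theta,\eta}$ when $X_1$ is uniform and $\eta$ is drawn independently.

**Proposition 5** Every test $\hat\theta$ based on $X_1,\dots,X_N$ satisfies
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}P_\theta(\hat\theta=\theta)\le\frac12+o(1).$$

## 6 Comments and Conclusions

For smooth geometrically $\mathcal C$-mixing maps in dimension at least two, the minimax rates for the invariant measure and for averages are governed by the single equation (3). They beat independent sampling except when both $s\ge D/2$ and $D\ge2r(r-1)$.

The results have several limits. We have not determined the powers of $\log N$. The estimator uses $r$, $\gamma$ and $L$, and we make no claim about its computational cost. The lower bounds apply to classes containing $\mathcal E$, so a smaller class, such as one consisting of diffeomorphisms, may allow faster rates. Dimension one is excluded because Proposition 5 needs $|x|^{-2}$ to be locally integrable up to a logarithm. Algebraic $\mathcal C$-mixing, singular invariant measures and observation noise are not covered.

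## References

Bakhvalov, N. S. (1959). On approximate computation of multiple integrals. *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astron. Fiz. Khim.*, 4, 3–18.

Baladi, V. (2000). *Positive transfer operators and decay of correlations*. World Scientific.

Berbee, H. C. P. (1979). *Random walks with stationary increments and renewal theory*. Mathematical Centre Tracts 112.

Blanchard, G., & Zadorozhnyi, O. (2019). Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli*, 25(4B), 3421–3458.

Blanchet, J., Chen, H., Lu, Y., & Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *Advances in Neural Information Processing Systems*, 36.

Bosq, D., & Guégan, D. (1995). Nonparametric estimation of the chaotic function and the invariant measure of a dynamical system. *Statistics & Probability Letters*, 25, 201–212.

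Bowen, R. (1975). *Equilibrium states and the ergodic theory of Anosov diffeomorphisms*. Springer.

Dedecker, J., & Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probability Theory and Related Fields*, 132, 203–236.

Doukhan, P., & Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, 84, 313–342.

Hang, H., & Steinwart, I. (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *The Annals of Statistics*, 45, 708–743.

Hang, H., Steinwart, I., Feng, Y., & Suykens, J. A. K. (2018). Kernel density estimation for dynamical systems. *Journal of Machine Learning Research*, 19, 1260–1308.

Huhn, F., & Magri, L. (2020). Learning ergodic averages in chaotic systems. arXiv:2001.04027.

Kohler, M., & Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics & Probability Letters*, 83, 1871–1879.

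Liang, T. (2021). How well generative adversarial networks learn distributions. *Journal of Machine Learning Research*, 22(228), 1–41.

Maume-Deschamps, V. (2006). Exponential inequalities and functional estimations for weak dependent data: applications to dynamical systems. *Stochastics and Dynamics*, 6, 535–560.

Niles-Weed, J., & Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *The Annals of Statistics*, 50, 1519–1540.

Oates, C. J., Girolami, M., & Chopin, N. (2017). Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society B*, 79, 695–718.

Park, J., Yang, N., & Chandramoorthy, N. (2024). When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311.

Prieur, C. (2001). Density estimation for one-dimensional dynamical systems. *ESAIM: Probability and Statistics*, 5, 51–76.

Ruelle, D. (1997). Differentiation of SRB states. *Communications in Mathematical Physics*, 187, 227–241.

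Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Uppal, A., Singh, S., & Póczos, B. (2019). Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. *Advances in Neural Information Processing Systems*, 32.

Wendland, H. (2005). *Scattered data approximation*. Cambridge University Press.

Yuan, Z. (preprint). Some notes of inequalities under $\mathcal C$-mixing conditions and their applications to variance estimation.

## Supplementary

Below, $N$ is large. The constants $c,C>0$ and those hidden in $\lesssim$ depend only on $D,r,\gamma,L,\vartheta$ and $s$. We use two classical facts about trigonometric approximation.

- Jackson's inequality: $\|f-\Pi_Mf\|_\infty\lesssim M^{-t}\|f\|_{C^t}$.
- Bernstein's inequality: $\|f\|_{C^t}\lesssim M^t\|f\|_\infty$ if all frequencies of $f$ are $O(M)$, with $M\ge1$.

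### Lemmas

**Lemma 1** (i) There is a set $\Theta\subset\{\pm1\}^\Lambda$ with $|\Theta|\ge2$ and $\log|\Theta|\ge cK^D$ such that, for distinct $\theta,\theta'\in\Theta$,
$$\|G_\theta\|_\infty\le\ell,\qquad \|\psi_\theta\|_\infty\le a\ell/M,\qquad \tfrac12\le\|G_\theta-G_{\theta'}\|_2^2\le2 .$$

(ii) Call $\eta$ regular if $\|\partial^\kappa\eta\|_\infty\le A\ell b^{-|\kappa|}$ for all $|\kappa|\le\lceil r\rceil$. Then $\eta$ is regular with probability $1-o(1)$.

(iii) For $\theta\in\Theta$ and regular $\eta$, the maps $3x+\eta e_1$ and $T_{\theta,\eta}$ belong to $\mathcal E$. Their invariant densities are $1+O(N^{-c})$ uniformly, and $\|\nabla\eta\|_\infty+\|\nabla\psi_\theta\|_\infty\lesssim N^{-c}$.

**Proof of Lemma 1**

(i) Both $G_\theta(x)$ and $3^mKa^{-1}\psi_\theta(3^{-m}x)$ are trigonometric polynomials of degree $O(K)$, with $K^D$ coefficients of modulus at most $K^{-D/2}$. Take independent random signs. By Hoeffding's inequality on a grid of mesh $c/K$ and Bernstein's inequality, both polynomials are bounded by $\ell$ for at least three quarters of the sign vectors.

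This set of sign vectors is symmetric. Let $\Theta$ be a maximal subset with pairwise Hamming distances at least $K^D/4$ which contains some pair $\pm\theta$. A Hamming ball of radius $K^D/4$ contains at most a fraction $e^{-K^D/8}$ of all sign vectors. Hence $|\Theta|\ge\max\{2,\frac34e^{K^D/8}\}$. Finally, $\|G_\theta-G_{\theta'}\|_2^2$ is $2K^{-D}$ times the Hamming distance.

(ii) The Fourier coefficients of $\eta$ in the real trigonometric basis are independent, with variances of order $A^2b^D(1+b|\xi|)^{-2\nu}$. Therefore $\mathrm{Var}\,\partial^\kappa\eta(x)\lesssim A^2b^{-2|\kappa|}$ for $|\kappa|\le\lceil r\rceil+1$. Morrey's inequality on cubes of side $b$, with exponent $\ell$, gives
$$\|f\|_\infty^\ell\le C^\ell b^{-D}\int\big(|f|^\ell+b^\ell|\nabla f|^\ell\big).$$
Since $b^{-D/\ell}\lesssim1$, Gaussian moment bounds yield $E\|\partial^\kappa\eta\|_\infty\lesssim Ab^{-|\kappa|}\sqrt\ell$ for $|\kappa|\le\lceil r\rceil$. Now apply Markov's inequality.

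(iii) By interpolation and Bernstein's inequality, for $0<t\le r$,
$$\|\eta\|_{C^t}\lesssim A\ell b^{-t},\qquad \|\psi_\theta\|_{C^t}\lesssim a\ell M^{t-1}.$$
Both bounds are $o(1)$ for $t=r$. Both are $O(N^{-c})$ for $t=1+\beta/2<r$, because $M\ge1/h$. Apply Proposition 1 with each of these two smoothness indices. $\square$

### Proof of Proposition 1

Write $\vartheta'=\|\varphi\|_{C^r}$. For small $\vartheta'$, the lift $x\mapsto3x+\varphi(x)$ is a diffeomorphism of $\mathbb R^D$. Its inverse is $S(y)=y/3+\sigma(y)$, with $\|\sigma\|_{C^r}\lesssim\vartheta'$. We have
$$\mathcal L_T^kf(y)=\sum_{\iota\in\{0,\dots,3^k-1\}^D}f\big(S^k(y+\iota)\big)\det\nabla S^k(y+\iota). \tag{7}$$

Let $t\in\{\alpha,\beta\}$ and $k=1$. Apply the chain and product rules to (7). The terms which contain no derivative of $\sigma$ contribute at most $(3^{-t}+C\vartheta')[f]_t$ to $[\mathcal L_Tf]_t$. The others contribute at most $C\vartheta'\|f\|_{C^t}$.

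On periodic functions of mean zero, $\|f\|_{C^t}\lesssim[f]_t$. Also, $\mathcal L_T$ preserves integrals. So for small $\vartheta_0$, the operator $\mathcal L_T$ is a strict contraction for $[\cdot]_t$ on functions of mean zero. Since $\|\mathcal L_T1-1\|_{C^\alpha}\lesssim\vartheta'$, the function
$$\rho=1+\sum_{k\ge0}\mathcal L_T^k(\mathcal L_T1-1)$$
has the stated properties. Uniqueness follows from the contraction.

Finally, a function $Y$ of $(X_j)_{j\ge1+k}$ has the form $F(X_{1+k})$. Then
$$\mathrm{Cov}(f(X_1),Y)=\int F\,\mathcal L_T^k\big((f-\mu(f))\rho\big),$$
which gives (1). $\square$

Positivity of $\mathcal L_T$ and $\mathcal L_T\rho=\rho$ also give
$$\|\mathcal L_T^kf\|_\infty\le3\|f\|_\infty . \tag{8}$$

### Proof of Proposition 2

Put $V_j=(Z_j,Y_j)$. Given the orbit, the $V_j$ are independent, with densities $Q(X_{jq},\cdot)$ on $\mathbb T^2$. Since $T$ is Lipschitz, $\|Q(\cdot,v)\|_{C^1}\lesssim\delta^{-2D-1}$ for every $v$. For measurable $|F|\le1$,
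$$EF(V_j,\dots,V_{2n})=\int E\big[Q(X_{jq},v)\,G_v(X_{(j+1)q},\dots,X_{2nq})\big]\,dv .$$
Here $G_v$ is obtained by integrating $F(v,\cdot)$ against the remaining densities. It satisfies $\|G_v\|_{C^1}\lesssim\delta^{-2D-1}$.

By A3 and stationarity, replacing $V_j$ by an independent copy changes this expectation by at most $CN^L\delta^{-4D-2}e^{-q^\gamma/L}$. Summing over $j$ bounds the total variation distance to the product law. The sum is at most $N^{-3p}$ for large $C_1$. $\square$

### Proof of Proposition 3

We always have $|\hat m_M(g)|\lesssim qN^p$. By Proposition 2, we may therefore work with the independent sample $(U_j)$ at a cost $O(N^{-p})$.

**Step 1** (The fitted map)

Let $h_1=C(\ell/n)^{1/D}$ with $C$ large. Since $\rho\ge1/L$, the points $U_1,\dots,U_n$ meet every cube of side $h_1$, except with probability $N^{-3p}$. We may discard the exceptional event.

At these points, $\mathrm{dist}(T,\hat T)\lesssim\delta$. Hence $\mathrm{dist}(T,\hat T)\lesssim h_1$ everywhere. So $T-\hat T$ lifts to a periodic vector field $v$ with $\|v\|_{C^r}\lesssim1$ and $|v(U_j)|\lesssim\delta$.

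We use the usual norming set argument (Wendland, 2005). On a cube of side $Rh_1$, the field $v$ differs from a Taylor polynomial $P$ of degree less than $r$ by $O((Rh_1)^r)$. The Lipschitz constant of $P$ on the cube is at most $C\sup|P|/(Rh_1)$. For a large constant $R$, it follows that $\sup|P|$ is at most twice the maximum of $|P|$ over the sample points in the cube. Thus
$$\|v\|_\infty\lesssim h_1^r+\delta\le\ell^Ch^r. \tag{9}$$

**Step 2** (An exact identity)

For a small ball $J$, invariance gives
$$\int_J\hat\rho\le\int_{\hat T(J)}\hat\rho\le L\int_J|\det\nabla\hat T| .$$
Hence $|\det\nabla\hat T|\ge L^{-2}$ everywhere. So $\hat T$ is a covering map of bounded degree whose local inverses have bounded $C^r$ norms. Consequently
$$w:=\rho-\mathcal L_{\hat T}\rho\quad\text{satisfies}\quad\|w\|_{C^\alpha}\lesssim1 .$$

For every bounded $f$, the $T$-invariance of $\mu$ gives
$$\int fw=\mu(f)-\mu(f\circ\hat T)=\mu(f\circ T-f\circ\hat T). \tag{10}$$
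The first equality, applied to $f=u$, telescopes to
$$\mu(g)=\mu(g\circ\hat T^q)+\int uw .$$

The difference $\mu(g\circ\hat T^q)-\int g\hat\rho$ is the covariance of $\rho/\hat\rho$ and $g\circ\hat T^q$ under $\hat\rho\,dx$. The function $\rho/\hat\rho$ is bounded in $C^\beta$. Mollify it at scale $\delta$ and apply A3 to $\hat T$. The covariance is at most
$$CN^p\big(\delta^\beta+\delta^{-1}e^{-q^\gamma/L}\big)\lesssim N^{-p}.$$

Put $F=(\Pi_Mu)\circ T-(\Pi_Mu)\circ\hat T$. By (10) and the symmetry of $\Pi_M$,
$$\mu(g)=\int g\hat\rho+\mu(F)+\int u\,(w-\Pi_Mw)+O(N^{-p}). \tag{11}$$

**Step 3** (Bias and variance)

The measure $\hat\rho\,dx$ is $\hat T$-invariant and comparable to Lebesgue measure. Hence $\|u\|_1\lesssim q\|g\|_1$ and $\|u\|_2\lesssim q\|g\|_2$. By Jackson's inequality, the last integral in (11) is $O(qM^{-\alpha}\|g\|_1)$.

The images of $\mu$ under $T$ and $\hat T$ have bounded densities, so $\|F\|_{L^2(\mu)}\lesssim\|u\|_2$. Suppose now that $M\|v\|_\infty\le1$. Let $\check\chi$ be the inverse Fourier transform of $\chi$ on $\mathbb R^D$, and put $\Phi(x)=\sup_{|z|\le1}|\nabla\check\chi(x+z)|$. This function is integrable. The mean value theorem gives
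$$|F(x)|\le M\|v\|_\infty\int_{\mathbb R^D}M^D\Phi(My)\,|u(T(x)-y)|\,dy .$$
By Minkowski's inequality, $\|F\|_{L^2(\mu)}\lesssim M\|v\|_\infty\|u\|_2$. Together with (9), this shows that in all cases
$$\|F\|_{L^2(\mu)}\le\ell^C\min\{1,Mh^r\}\|g\|_2 .$$

The average in (5) differs from $n^{-1}\sum_{j>n}F(U_j)$ by $O(\delta M\|u\|_\infty)=O(N^{-p})$. Given the first half of the sample, the latter average has mean $\mu(F)$ and standard deviation at most $n^{-1/2}\|F\|_{L^2(\mu)}$. Since $n\ge N\ell^{-C}$, the result follows from (11). $\square$

### Proof of Proposition 4

Write $\psi=\psi_\theta$, $T=3x+\eta e_1$ and $T'=T_{\theta,\eta}$. Let $\mathcal L,\mathcal L'$ be their transfer operators, $S,S'$ their lifted inverses, and $\rho,\rho'$ their invariant densities. Let $\mathcal L_0$ be the transfer operator of $x\mapsto3x$. Put $q'=\lceil C_3\ell\rceil$, with $C_3$ so large that $q'\ge m$ and $\lambda^{q'}=o(a)$. All error terms in Steps 1 to 3 are in the supremum norm.

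**Step 1** (One application of the map)

The Jacobians of $T$ and $T'$ are
$$J=3^{D-1}(3+\partial_1\eta),\qquad J'=J+3^{D-1}\partial_1\psi .$$
We have $|S'-S|\le\|\psi\|_\infty$, and $\rho'/J'$ is bounded in $C^\beta$. By (7),
$$(\mathcal L'-\mathcal L)\rho'=\mathcal L\big[\rho'(J/J'-1)\big]+O(\|\psi\|_\infty^\beta).$$

Now $J/J'-1=-\partial_1\psi/(3+\partial_1\eta+\partial_1\psi)$ and $\|\partial_1\psi\|_\infty\le a\ell$. Moreover, $\|\psi\|_\infty^\beta\le M^{-r\beta}\lesssim aN^{-c}$, because $r\beta>\alpha$ and $M\ge N^{1/D}$. Lemma 1(iii) therefore gives
$$(\mathcal L'-\mathcal L)\rho'=-\tfrac13\mathcal L(\partial_1\psi)+O(aN^{-c}).$$

**Step 2** (Iteration)

Since $(I-\mathcal L)(\rho'-\rho)=(\mathcal L'-\mathcal L)\rho'$, we have
$$\rho'-\rho=\sum_{k=0}^{q'-1}\mathcal L^k(\mathcal L'-\mathcal L)\rho'+\mathcal L^{q'}(\rho'-\rho).$$
By Proposition 1 and (8),
$$\rho'-\rho=-\frac13\sum_{k=1}^{q'}\mathcal L^k(\partial_1\psi)+o(a).$$

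**Step 3** (Removing the mask)

From $S(y)=(y-\eta(S(y))e_1)/3$ we obtain $|S^k(y)-3^{-k}y|\le\|\eta\|_\infty$. For $k\le q'$ we also have $\det\nabla S^k=3^{-kD}(1+O(N^{-c}))$. By (7),
$$\|(\mathcal L^k-\mathcal L_0^k)\partial_1\psi\|_\infty\lesssim N^{-c}a\ell+(A\ell)(a\ell M)\lesssim a\ell^{2-B}.$$
Summed over $k\le q'$, this is $o(a)$.

The operator $\mathcal L_0$ sends $\cos(2\pi\xi\cdot x)$ to $\cos(2\pi\xi\cdot x/3)$ if $\xi\in3\mathbb Z^D$, and to $0$ otherwise. Hence
$$\rho'(x)-\rho(x)=-\frac a3\sum_{j=0}^{m-1}G_\theta(3^jx)+o(a). \tag{12}$$

**Step 4** (Symmetry)

The map $T$ commutes with the translation $x\mapsto x+e_1/2$. By uniqueness, $\rho$ is invariant under this translation. The function $g$ changes sign under it, since every $\xi_1$ is odd. Thus $\int g\rho=0$.

The terms of (12) with $j\ge1$ are orthogonal to $g$, since no $\xi_1$ is divisible by $3$. Integrating (12) against $g$ completes the proof. $\square$

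### Proof of Proposition 5

Write $\psi=\psi_\theta$, and let $|x|'$ be the distance from $x$ to $0$ in $\mathbb T'$. Let $P_0$ be the analogue of $P_\theta$ with $\psi=0$.

**Step 1** (The likelihood ratio)

We give the statistician $X_1$ and the real numbers $R_i=\eta(X_i)+\psi(X_i)$, $i\le N$. These determine the orbit, since $X_{i+1}=3X_i+R_ie_1$. The second coordinate of $X_i$ is $3^{i-1}$ times that of $X_1$. So the $X_i$ are almost surely distinct in $\mathbb T'$, and the covariance matrix $\Sigma$ of the field at these locations is nonsingular.

Each $X_i$ is a function of $X_1,R_1,\dots,R_{i-1}$. By induction on $i$, the conditional law of $\eta$ given these data is its Gaussian conditional law given the values $\eta(X_j)=R_j-\psi(X_j)$, $j<i$, with the locations treated as fixed. Therefore
$$R_i=\psi(X_i)+\sum_{j<i}c_{ij}\big(R_j-\psi(X_j)\big)+\sigma_i\zeta_i .$$
Here $c_{ij}$ and $\sigma_i>0$ are the Gaussian prediction coefficients and standard deviations, which depend only on $X_1,\dots,X_i$. The $\zeta_i$ are standard normal innovations.

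Put $t_i=\sigma_i^{-1}\big(\psi(X_i)-\sum_{j<i}c_{ij}\psi(X_j)\big)$, a predictable sequence. Under $P_\theta$,
$$\log\frac{dP_\theta}{dP_0}=\sum_it_i\zeta_i+\frac I2,\qquad I=\sum_it_i^2 . \tag{13}$$
Let $\Psi=(\psi(X_i))_{i\le N}$. The Cholesky factorization gives $I=\Psi^\top\Sigma^{-1}\Psi$. By the minimum norm property of kernel interpolation,
$$I=\min\{\|f\|_H^2:\ f(X_i)=\psi(X_i)\text{ for all }i\le N\}.$$

**Step 2** (Interpolation)

Let $\chi_0$ be a smooth function supported in the open unit ball, with $\chi_0(0)=1$. For $j\ne i$ with $|X_j-X_i|'<b$, let $z_{ij}$ be the lift of $(X_j-X_i)/b$ to the unit ball. Define
$$p_i(z)=\chi_0(z)\prod_j\Big(1-\frac{z\cdot z_{ij}}{|z_{ij}|^2}\Big),\qquad f_i(x)=p_i\Big(\frac{x-X_i}{b}\Big),$$
where the product runs over those $j$. Then $f_i(X_j)=1_{\{i=j\}}$. The product rule gives
$$\|f_i\|_H\lesssim A^{-1}\prod_j\frac{C}{|z_{ij}|}.$$

The functions $f_i$ and $f_j$ are orthogonal in $H$ unless $|X_i-X_j|'<2b$. Let $n_i$ be the number of $j\neq i$ with this property. Then
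$$\Big\|\sum_i\psi(X_i)f_i\Big\|_H^2\le\|\psi\|_\infty^2\sum_i(1+n_i)\|f_i\|_H^2 .$$
Since $1+n_i\le2^{n_i}$, we obtain
$$I\lesssim\frac{\|\psi\|_\infty^2}{A^2}\sum_{i=1}^N\prod_{j\ne i}\big(1+\omega(X_j-X_i)\big),\qquad \omega(x)=C\Big(\frac b{|x|'}\Big)^21_{\{|x|'<2b\}}. \tag{14}$$

**Step 3** (Short returns)

In Steps 3 and 4, fix a regular $\eta$, and write $T=T_{\theta,\eta}$ and $\mu=\mu_{\theta,\eta}$. By Lemma 1(iii), we may take $X_1\sim\mu$ at a cost $o(1)$ in total variation. Let $\delta_0=N^{-4}$ and $q'=\lceil C_3\ell\rceil$, with $C_3$ large. Let $\Omega$ be the event that
$$|X_i-X_j|'\ge\delta_0\ \text{ for all }i\ne j,\qquad |X_i-X_j|'>4b\ \text{ for }0<|i-j|\le q' .$$

By considering the second coordinate alone, the first condition fails with probability $O(N^2\delta_0)$.

For the second, let $1\le k\le q'$ and let $S$ be the lifted inverse of $T$. Change variables by $x=S^k(y+\iota)$, with $y\in[0,1)^D$ and $\iota$ as in (7). There are $3^{kD}$ branches, and each has Jacobian $O(3^{-kD})$. Since $S^k$ is $\frac12$-Lipschitz, the map $y\mapsto y-S^k(y+\iota)$ is bi-Lipschitz and its image has bounded diameter. So the set of $y$ which it sends within distance $4b$ of $\frac12\mathbb Z\times\mathbb Z^{D-1}$ has measure $O(b^D)$. Hence
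$$\mu\{x:|T^k(x)-x|'\le4b\}\lesssim b^D,$$
and the probability of $\Omega^c$ is $O(N^2\delta_0+Nq'b^D)=o(1)$.

**Step 4** (Clusters)

Expand the product in (14) as a sum over sets $J$ of indices different from $i$. If the term of $J$ is nonzero, the points indexed by $J\cup\{i\}$ are within distance $4b$ of each other. On $\Omega$, these indices are therefore more than $q'$ apart.

Take a partition of unity $(\pi_z)$ on $\mathbb T'$ with $O(\delta_0^{-D})$ members, where $\pi_z$ is supported within distance $\delta_0$ of the point $z$ and $\|\pi_z\|_{C^1}\lesssim\delta_0^{-1}$. Put
$$\bar\omega(x)=C\,\frac{b^2}{\max\{|x|',\delta_0\}^2}\Big(3-\frac{|x|'}b\Big)_+ ,$$
with $C$ large. Then $\omega(x)\le\bar\omega(x+y)$ whenever $|x|'\ge\delta_0\ge|y|'$. Also $\|\bar\omega\|_{C^1}\lesssim\delta_0^{-3}$. Because $D\ge2$,
$$\int\bar\omega\lesssim b^D\ell .$$
On $\Omega$,
$$\prod_{j\in J}\omega(X_j-X_i)\le\sum_z\pi_z(X_i)\prod_{j\in J}\bar\omega(X_j-z).$$

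For nonnegative Lipschitz functions $g_j$ evaluated at times more than $q'$ apart, repeated use of (1), starting from the earliest time, gives
$$E\prod_jg_j(X_{i_j})\le\prod_j\big(\mu(g_j)+C\lambda^{q'}\|g_j\|_{C^1}\big).$$
Since $\sum_z\mu(\pi_z)=1$, for large $C_3$ we obtain
$$E\Big[1_\Omega\prod_{j\in J}\omega(X_j-X_i)\Big]\le2(Cb^D\ell)^{|J|}.$$
The sum over $J$ is at most $2(1+Cb^D\ell)^N\lesssim1$.

By (14), Lemma 1(i) and the balance equation (3),
$$E[1_\Omega I]\lesssim N\Big(\frac{a\ell}{MA}\Big)^2=\frac N{\ell^2}\Big(\frac{M^{-\alpha}}{\min\{1,Mh^r\}}\Big)^2=\frac{K^D}{\ell^2}.$$
Apply Markov's inequality and average over $\eta$. This gives $P_\theta(I>K^D/\ell)=o(1)$.

**Step 5** (Testing)

Stop the martingale in (13) just before $\sum t_i^2$ exceeds $K^D/\ell$. This is possible because $(t_i)$ is predictable. Chebyshev's inequality and Step 4 show that, with $P_\theta$-probability $1-o(1)$,
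$$\log\frac{dP_\theta}{dP_0}\le2K^D\ell^{-1/4}.$$
Therefore
$$P_\theta(\hat\theta=\theta)\le o(1)+\exp(2K^D\ell^{-1/4})\,P_0(\hat\theta=\theta).$$
Average over $\theta$ and use $\log|\Theta|\ge cK^D$. The average is at most $o(1)+|\Theta|^{-1+o(1)}\le\frac12+o(1)$. $\square$

### Proof of Theorem 1

**Step 1** (Upper bound)

The kernels satisfy $\|k_K\|_1\lesssim1$, $\|k_K\|_2\lesssim K^{D/2}$ and $\|k_K\|_{C^1}\lesssim K^{D+1}$. Put $f_K=k_K*\rho$, so that $f_K(x)=\mu(k_K(x-\cdot))$. Proposition 3 and (3) give $E|\hat f_K(x)-f_K(x)|\le\ell^C\varepsilon_K$ for every $x$. Hence
$$E\|\hat f_K-f_K\|_1\le\ell^C\varepsilon_K .$$

The estimator (5) is linear in $g$. So for $K\ge2$, the function $\hat f_K-f_K$ has no frequencies with $|\xi|\le K/2$. For $\|\phi\|_{C^s}\le1$, Jackson's inequality gives
$$\Big|\int\phi\,(\hat f_K-f_K)\Big|=\Big|\int(\phi-\Pi_{K/4}\phi)(\hat f_K-f_K)\Big|\lesssim K^{-s}\|\hat f_K-f_K\|_1 .$$
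The resulting bound is trivial for $K=1$.

Let $\bar K$ be the largest dyadic number not exceeding $1/h$. Then $\sum_Kf_K=\Pi_{\bar K}\rho$. In the same way,
$$\Big|\int\phi\,(\rho-\Pi_{\bar K}\rho)\Big|\lesssim\bar K^{-s-\alpha}\lesssim h^s\varepsilon_{1/h}.$$
There are $O(\ell)$ scales in (6), so (4) gives the upper bound.

**Step 2** (Lower bound)

Choose an integer $K\in[1,1/h]$ with $K^{-s}\varepsilon_K\ge cN^{-\tau(s)}$. Let $\theta\ne\theta'$ belong to $\Theta$, let $\eta,\eta'$ be regular, and put $g=G_\theta-G_{\theta'}$. By Proposition 4 and Lemma 1(i),
$$\mu_{\theta',\eta'}(g)-\mu_{\theta,\eta}(g)=\frac a3\|g\|_2^2+o(a)\ge\frac a7,\qquad \|g\|_{C^s}\lesssim K^s\ell .$$
Thus the sets $\mathcal M_\theta=\{\mu_{\theta,\eta}:\eta\text{ regular}\}$ are at mutual $d_s$-distance at least
$$\Delta=caK^{-s}/\ell\ge N^{-\tau(s)}\ell^{-C}.$$

Suppose that an estimator has risk at most $\Delta/20$ throughout $\mathcal E$. Let $\hat\theta$ be the index whose set $\mathcal M_\theta$ is at distance less than $\Delta/2$ from the estimate, if there is one. By Markov's inequality, $\hat\theta$ is correct with probability at least $9/10$ for every $\theta\in\Theta$ and every regular $\eta$, when the orbit is stationary.

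By Lemma 1(ii) and (iii), it follows that $P_\theta(\hat\theta=\theta)\ge9/10-o(1)$ for every $\theta\in\Theta$. This contradicts Proposition 5. $\square$

### Proof of Theorem 2

For the upper bound, let $M=M_1$ and $\hat m_N=\hat m_M(\Pi_Mg)$. We have $\|\Pi_Mg\|_\infty\lesssim1$ and $\|\Pi_Mg\|_{C^1}\lesssim M$. Moreover,
$$|\mu(g)-\mu(\Pi_Mg)|=\Big|\int g\,(\rho-\Pi_M\rho)\Big|\lesssim M^{-\alpha}.$$
Proposition 3, (3) and (4) bound the risk by $\ell^C\varepsilon_1=\ell^CN^{-\tau_*}$.

For the lower bound, take $K=1$. Then $\Lambda=\{e_1\}$ and $\Theta=\{\pm1\}$. Proposition 4 gives
$$\mu_{\theta,\eta}(\cos2\pi x_1)=-\theta a/6+o(a),\qquad a=\ell^{-B-2}N^{-\tau_*}.$$
Suppose that an estimator has risk at most $a/100$ throughout $\mathcal E$. By Markov's inequality and Lemma 1, its sign identifies $\theta$ with $P_\theta$-probability at least $9/10-o(1)$. This contradicts Proposition 5. $\square$
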